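# Continuous functions with no bounded convexificator at any point

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimality conditions for bilevel problems with continuous data have been stated under the assumption that the data admit bounded convexificators. We ask whether a continuous function on $\mathbb R^n$ must satisfy this assumption at one point at least. For $n=1$ it does so almost everywhere. For $n\ge2$ and every modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\searrow0$, we construct a function with modulus $\omega$ which has, at every point, an infinite one-sided derivative in some direction. It therefore has no bounded convexificator anywhere. At almost every point all of its convexificators have dimension at least $n-1$, and this bound is sharp. The function is the optimal value of a lower level problem with $C^\infty$ data which violates the Mangasarian–Fromovitz condition.

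**Keywords** Bilevel optimization · Convexificator · Denjoy–Young–Saks theorem · Dini derivative · Optimal value function · Support function

**Mathematics Subject Classification** Primary 49J52 · 26B05 · Secondary 26A27 · 90C31

## 1 Introduction

Consider a bilevel program whose lower level problem is

$$
(P_x):\quad\begin{cases}\underset{y}{\text{Minimize}}\ g(x,y)\\ \text{subject to: } G(x,y)\cap(-\mathbb R^q_+)\neq\emptyset,\end{cases}
$$

where $g$ is real-valued and $G$ is set-valued, and let $V(x)$ be the optimal value of $(P_x)$. Dempe and Gadhi [3] state optimality conditions for such programs using convexificators of the objective functions, of the support functions of the constraint mappings, and of $V$. They work with continuous rather than Lipschitz data, and one of their hypotheses is that the convexificators are bounded. This leads to the following question.

> Does every continuous function on $\mathbb R^n$ admit a bounded convexificator at some point?

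There are good reasons to expect that it does. A convexificator in the sense of Jeyakumar and Luc [8] only has to bound the *lower* Dini derivative from above and the *upper* one from below. Oscillation of the difference quotients thus makes it easier to find one. A singleton convexificator is an intermediate derivative in the sense of Fabian and Preiss [6], and the Denjoy–Young–Saks theorem [10] provides one almost everywhere for every function of one variable, even a nowhere differentiable one. The same holds in several variables if Dini derivatives are replaced by Hadamard derivatives. This follows from the theorem of Haslam-Jones [7] and Ward [11] in the plane and from that of Zajíček [12] in general.

For Dini derivatives in the plane, the known counterexamples concern sets of positive measure. Besicovitch [1] showed that the Denjoy relations may fail along suitable lines through each point of such a set. The closest result we know is due to Laczkovich and Matszangosz [9]. They construct a continuous function of two variables which, at each point of a set of positive measure, has both one-sided derivatives equal to $\infty$ in continuum many directions. Bounded convexificators can therefore be missing on a set of positive measure.

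We show that for $n\ge2$ they can be missing everywhere. Theorem 1 gives a function with an infinite one-sided directional derivative at *every* point of $\mathbb R^n$. It may be given any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$, so it can be Hölder continuous with all exponents below one. This determines exactly which moduli guarantee a bounded convexificator somewhere (Corollary 2). Moreover, at almost every point its convexificators have dimension at least $n-1$, while every continuous function has a convexificator of that dimension almost everywhere. Unlike [9], in the plane we exhibit only one ray at each point. When every point is to be covered, one-sided derivatives of both signs are unavoidable (Remark 1).

The function is a sum of steep, low ridges placed on finer and finer cells. Choosing the orientation of each oscillation according to the earlier ones is a known device; see Buczolich [2], Deville and Matheron [4], and Donaire, Llorente and Nicolau [5]. Here each generation tilts a distinguished hyperplane slightly towards the crest of the ridge, which adds a bounded amount to the derivative along that hyperplane. The main difficulty is that crests and cell boundaries cannot be discarded as null sets. We put cusps on them, and we reduce the tilt near each crest so that a ray crossing the cusp loses only a bounded amount.

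Section 2 collects the definitions and two auxiliary functions of one variable. Section 3 contains the construction, and Section 4 applies it to value functions and support functions.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $d(z,A)$ is the distance from $z$ to $A$ (with $d(z,\emptyset)=\infty$), and $|A|$ is the Lebesgue measure of $A\subset\mathbb R$. For $f:\mathbb R^n\to\mathbb R$ put

$$
f_d^-(z,v):=\liminf_{t\searrow0}\frac{f(z+tv)-f(z)}t,\qquad f_d^+(z,v):=\limsup_{t\searrow0}\frac{f(z+tv)-f(z)}t .
$$

When the two agree in $[-\infty,+\infty]$, their common value is denoted by $f'(z,v)$.

**Definition 1** [8] A closed set $K\subset\mathbb R^n$ is a *convexificator* of $f$ at $z$ if

$$
f_d^-(z,v)\le\sup_{p\in K}\langle p,v\rangle\quad\text{and}\quad f_d^+(z,v)\ge\inf_{p\in K}\langle p,v\rangle\qquad\text{for all }v\in\mathbb R^n. \tag{1}
$$

Its *dimension* is that of its affine hull.

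We first record what is true for all continuous functions. It is a direct consequence of the classical theorem on the line.

**Proposition 1** *Let $f:\mathbb R^n\to\mathbb R$ be continuous. For almost every $z$ there is $c\in\mathbb R$ such that $\{p\in\mathbb R^n:p_n=c\}$ is a convexificator of $f$ at $z$. For $n=1$ this set is a singleton.*

*Proof* By the Denjoy–Young–Saks theorem ([10]; see also [12, Section 1]), the Dini derivatives of a function of one variable satisfy one of the following at almost every point:

- all four are equal and finite;
- $D^+=D^-=+\infty$ and $D_+=D_-=-\infty$;
- $D^+=+\infty$, $D_-=-\infty$, and $D_+=D^-$ is finite;
- $D^-=+\infty$, $D_+=-\infty$, and $D_-=D^+$ is finite.

In each case there is a real $c$ with $D_+\le c\le D^+$ and $D_-\le c\le D^-$. Apply this to $f$ as a function of its last variable. The partial Dini derivatives of $f$ are Borel functions, so by Fubini's theorem such a $c$ exists for almost every $z$. Then (1) holds for all multiples $v$ of the last coordinate vector. For every other $v$, the supremum in (1) is $+\infty$ and the infimum is $-\infty$. □

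**Definition 2** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)\to0$ as $t\searrow0$. We write

$$
[\psi]:=\sup_{z\ne z'}\frac{|\psi(z)-\psi(z')|}{\omega(\|z-z'\|)},
$$

and say that $\psi$ *has modulus* $\omega$ if $[\psi]\le1$.

For the rest of this section we fix a modulus such that

$$
\lim_{t\searrow0}\omega(t)/t=+\infty. \tag{2}
$$

Then $\Phi(\eta):=\sup_{0<t\le\eta}t/\omega(t)$ is finite and nondecreasing, and it tends to $0$ as $\eta\searrow0$. Treating the cases $\|z-z'\|\le\eta$ and $\|z-z'\|>\eta$ separately, one sees that

$$
\psi\text{ is }L\text{-Lipschitz and }0\le\psi\le L\eta\quad\Longrightarrow\quad[\psi]\le L\,\Phi(\eta). \tag{3}
$$

Choose positive numbers $r_j$ with

$$
r_0=1,\qquad r_{j+1}\le r_j/2,\qquad\sum_{j\ge0}(j+1)\Phi(r_j)<\infty, \tag{4}
$$

and put $J_i:=(r_{i+1},r_i)$. Let $\mathcal I$ be the family of the intervals

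$$
(0,r_j)\quad(j\ge0)\qquad\text{and}\qquad(r_i-r_j,\,r_i)\quad(0\le i<j).
$$

Exactly $j+1$ of them have length $r_j$, and $(r_i-r_j,r_i)\subset J_i$. The cross-section of our ridges will be

$$
b(s):=\sum_{I\in\mathcal I}\big|I\cap(|s|,\infty)\big|,\qquad s\in\mathbb R .
$$

**Lemma 1** *The function $b$ has the following properties.*

(i) *It is continuous, even, nonincreasing on $[0,\infty)$ and zero outside $(-1,1)$. It satisfies $0\le b\le4$ and is locally Lipschitz on each $J_i$.*

(ii) *$b'(0,1)=-\infty$, and $b'(r_i,-1)=+\infty$ for all $i\ge0$.*

(iii) *If $s\in J_i$ and $u>0$, then $b(s-u)-b(s)\ge-7(i+1)u$. If also $s-u\in J_i$, then $b(s-u)-b(s)\ge(i+1)u$.*

*Proof* (i) The series converges uniformly, and $b(0)=\sum_j(j+1)r_j\le\sum_j(j+1)2^{-j}=4$. A compact subinterval of $J_i$ meets only finitely many members of $\mathcal I$, which gives the Lipschitz property. The other assertions are clear.

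(ii) Let $N>i$ and $0<t<r_N$. The interval $(0,t)$ lies in at least $N+1$ members of $\mathcal I$, and $(r_i-t,r_i)$ lies in at least $N-i$ of them. Hence $b(t)-b(0)\le-(N+1)t$ and $b(r_i-t)-b(r_i)\ge(N-i)t$.

(iii) The second assertion holds because $J_i\subset(0,r_j)$ for $j=0,\dots,i$. For the first we show that

$$
b(0)-b(r)\le7(i+1)\,r\qquad\text{for all }r\ge r_{i+1}. \tag{5}
$$

This is clear for $r>1$. Otherwise $r_{l+1}\le r\le r_l$ for some $l\le i$, and we estimate $b(0)-b(r)=\sum_I|I\cap(0,r)|$. The intervals $(0,r_j)$ contribute at most
$$(l+1)r+\sum_{j>l}r_j\le(l+3)r.$$
An interval $(r_{i'}-r_j,r_{i'})$ meets $(0,r)$ only if $i'\ge l$, and these intervals have total length at most $\sum_{i'\ge l}2r_{i'+1}\le4r$. Since $l+7\le7(i+1)$, (5) follows.

Now if $|s-u|\le s$, then $b(s-u)\ge b(s)$. Otherwise $r:=u-s>s>r_{i+1}$, and (5) gives $b(s-u)-b(s)\ge b(r)-b(0)\ge-7(i+1)u$. □

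The second auxiliary function is the classical monotone function with infinite derivative on a given null set. Choose open sets $M_1\supset M_2\supset\cdots$ in $\mathbb R$, each containing all dyadic rationals, with $|M_k|\le r_k$. Put

$$
M:=\bigcap_{k\ge1}M_k,\qquad h_0(t):=\sum_{k\ge1}\big|M_k\cap(-\infty,t)\big| .
$$

**Lemma 2** *The function $h_0$ is nondecreasing, $0\le h_0\le1$ and $[h_0]<\infty$. The set $M$ is null and contains the dyadic rationals, and $h_0'(t,1)=+\infty$ for every $t\in M$.*

*Proof* The $k$th summand is nondecreasing and $1$-Lipschitz, with values in $[0,r_k]$. So $0\le h_0\le1$, and $[h_0]\le\sum_k\Phi(r_k)<\infty$ by (3) and (4). At a point of $M$ every summand has derivative $1$. The assertions about the size of $M$ follow from its definition. □

## 3 Nonexistence of bounded convexificators

**Theorem 1** *Let $n\ge2$ and let $\omega$ be a modulus satisfying (2). There is a bounded function $f:\mathbb R^n\to[0,\infty)$ with modulus $\omega$ such that:*

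(a) *for every $z\in\mathbb R^n$ there is a direction $v$ with $f'(z,v)=+\infty$ or $f'(z,v)=-\infty$;*

(b) *for almost every $z\in\mathbb R^n$ there is a linear subspace $E(z)$ of dimension $n-1$ such that every $v\in E(z)\setminus\{0\}$ satisfies $f'(z,v)=+\infty$ or $f'(z,-v)=+\infty$.*

*Proof* It suffices to achieve $[f]<\infty$, since $f$ can then be multiplied by a positive constant. Put $\nu:=n-1$ and write $z=(x,y)\in\mathbb R^\nu\times\mathbb R$. Set

$$
\tau_k:=k^{-1/\nu},\qquad\gamma_k:=(1,\tau_k,\dots,\tau_k^{\nu-1})\in\mathbb R^\nu,
$$

so that $\|\gamma_k\|\le\sqrt\nu$. In the plane, $\gamma_k$ is just the number $1$.

**First Step** *Construction of $f$.* For each $k\ge0$ we define a countable family of pairwise disjoint open sets, called the *zones of generation $k$*. Each zone carries a *slope* $m\in\mathbb R^\nu$ and a *tilt* $\varepsilon\in(0,1]$. The only zone of generation $0$ is $\mathbb R^n$, with $m=0$ and $\varepsilon=1$.

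Let $k\ge1$, and let $Z$ be a zone of generation $k-1$ with slope $m$ and tilt $\varepsilon$. Put

$$
R:=4^k/\varepsilon,\qquad T(x,y):=(x,\,y-\langle m,x\rangle).
$$

Write the open set $T(Z)$ as a countable union of closed dyadic cubes with pairwise disjoint interiors. Let $\overline D\times[\alpha,\beta]$ be one of them, where $D$ is an open dyadic cube in $\mathbb R^\nu$. Its preimage under $T$ is a compact subset of $Z$. Fix $\delta\in(0,1]$ not exceeding the distance between this preimage and $\mathbb R^n\setminus Z$.

The set $M_k$ is open and contains the endpoints of the edges of $D$. Hence there is $\sigma>0$ such that the function

$$
a(x):=\min\{1,\ d(x,\mathbb R^\nu\setminus D)/\sigma\}
$$

satisfies

$$
a(x)=1\quad\text{whenever }x\in D\text{ and no coordinate of }x\text{ lies in }M_k. \tag{6}
$$

Divide $[\alpha,\beta]$ into intervals $[c-\lambda,c+\lambda]$ of equal length. To each of them associate

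$$
s_Q(x,y):=\frac{y-\langle m,x\rangle-c}{\lambda},\qquad Q:=\{(x,y):x\in D,\ |s_Q(x,y)|<1\},
$$

$$
\varphi_Q(x,y):=R\lambda\,a(x)\,b\big(s_Q(x,y)\big).
$$

We call $Q$ a *cell of generation $k$*. The function $\varphi_Q$ is nonnegative and vanishes outside $Q$. We take $\lambda$ so small that

$$
4R\lambda\le2^{-k}\min\{\delta,\sigma\}\qquad\text{and}\qquad[\varphi_Q]\le2^{-k}. \tag{7}
$$

To see that the second condition can be met, suppose $\lambda\le\min\{1,\sigma\}$. The function $\varphi_Q$ is the sum over $I\in\mathcal I$ of the functions $R\lambda\,a\cdot|I\cap(|s_Q|,\infty)|$. Each of these is Lipschitz with constant $L:=R(2+\|m\|)$ and takes values in $[0,L\lambda|I|]$. By (3),

$$
[\varphi_Q]\le L\sum_{j\ge0}(j+1)\Phi(\lambda r_j).
$$

The right side tends to $0$ with $\lambda$, by (4) and dominated convergence.

The zones of generation $k$ inside $Q$ are the sets

$$
\{z\in Q:\ \theta s_Q(z)\in J_i\},\qquad\theta\in\{-1,1\},\ i\ge0 .
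$$

Such a zone receives the tilt and slope

$$
\varepsilon':=\frac1{(i+1)R}\le4^{-k}\varepsilon,\qquad m':=m-\theta\varepsilon'\gamma_k. \tag{8}
$$

This completes the induction.

Let $U_k$ be the union of the zones of generation $k$, and put $U:=\bigcap_kU_k$. The cells of generation $k$ are open and pairwise disjoint, and the union of their closures is $U_{k-1}$. Thus $U_k\subset U_{k-1}$, and $U_{k-1}\setminus U_k$ is covered by countably many affine hyperplanes. In particular, $U$ has full measure.

Let $\varphi_k$ be the sum of the functions $\varphi_Q$ over all cells of generation $k$. For each such cell, $\varphi_k\ge\varphi_Q$ everywhere and $\varphi_k=\varphi_Q$ on $\overline Q$. If $\varphi_k(z)>\varphi_k(z')$, then $z$ lies in some cell $Q$, and $\varphi_k(z)-\varphi_k(z')\le\varphi_Q(z)-\varphi_Q(z')$. Therefore (7) gives

$$
[\varphi_k]\le2^{-k},\qquad0\le\varphi_k\le2^{-k}\rho_{k-1},\qquad\text{where }\rho_k(z):=\min\{1,\ d(z,\mathbb R^n\setminus U_k)\}. \tag{9}
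$$

By Lemma 1(i), $\varphi_k$ is locally Lipschitz on $U_k$. Finally, define

$$
\varphi:=\sum_{k\ge1}\varphi_k,\qquad h(x,y):=\sum_{l=1}^\nu h_0(x_l),\qquad f:=\varphi+h .
$$

By (9) and Lemma 2, $f$ is bounded and nonnegative, and $[f]<\infty$.

**Second Step** *Assertion (a) holds outside $U$.* Let $z=(x,y)\in U_{k-1}\setminus U_k$. For $j<k$ the function $\varphi_j$ is Lipschitz near $z$. For $j>k$ we have $z\notin U_{j-1}$, so (9) gives $0\le\varphi_j(z')\le2^{-j}\|z'-z\|$ for all $z'$. Hence $f-\varphi_k-h$ has bounded difference quotients at $z$, and it suffices to find a direction in which $\varphi_k+h$ has an infinite derivative.

Choose a cell $Q$ of generation $k$ with $z\in\overline Q$, and let $D$ and $a$ be as in its construction.

Suppose first that $x\in\partial D$. Then some coordinate $x_l$ is a dyadic rational, and $\varphi_k(z)=0$. Let $v$ be the $l$th coordinate vector. Since $\varphi_k\ge0$ and $h'(z,v)=+\infty$ by Lemma 2, we get $f'(z,v)=+\infty$.

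Suppose now that $x\in D$, so that $a(x)>0$. Since $z\notin U_k$, either $s_Q(z)=0$ or $s_Q(z)=\theta r_i$ for some $\theta\in\{-1,1\}$ and $i\ge0$. Take $v=(0,1)$ in the first case and $v=(0,-\theta)$ in the second. Then $z+tv\in Q$ for small $t>0$, and $h$ is constant along this ray. Lemma 1(ii) gives $f'(z,v)=-\infty$ in the first case and $f'(z,v)=+\infty$ in the second.

**Third Step** *An estimate at the points of $U$.* Fix $z=(x,y)\in U$. Let $Q_k$ and $Z_k$ be the cell and the zone of generation $k$ containing $z$, so that $Z_k\subset Q_k\subset Z_{k-1}$. Denote the data of $Q_k$ by $R_k,\lambda_k,\sigma_k,a_k,s_k$ and those of $Z_k$ by $\theta_k,i_k,\varepsilon_k,m_k$. Note that $s_k$ is defined using the slope $m_{k-1}$. By (8),

$$
m_k-m_{k-1}=-\theta_k\varepsilon_k\gamma_k,\qquad\sum_{j>k}\varepsilon_j\le\varepsilon_k\sum_{j>k}4^{-j}\le4^{-k}\varepsilon_k. \tag{10}
$$

So $m_k$ converges to some $m_\infty$, and we put

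$$
E(z):=\{(w,\langle m_\infty,w\rangle):w\in\mathbb R^\nu\}.
$$

Let $v=(w,\langle m_\infty,w\rangle)$ be a unit vector such that the first nonzero coordinate $w_l$ of $w$ is positive. Define

$$
p_k:=-\theta_k\langle m_\infty-m_{k-1},w\rangle/\varepsilon_k .
$$

By (10), $|p_k-\langle\gamma_k,w\rangle|\le4^{-k}\sqrt\nu$. Moreover $\langle\gamma_k,w\rangle=\tau_k^{l-1}(w_l+o(1))$ and $\tau_k^{l-1}\ge1/k$. Hence there is $k_0$ such that

$$
\frac{w_l}{2k}\le p_k\le2\sqrt\nu\qquad\text{for all }k\ge k_0. \tag{11}
$$

We claim that there is a finite constant $C=C(z,v)$ with

$$
\varphi_d^-(z,v)\ge\sum_{k\ge k_0}a_k(x)\,p_k-C. \tag{12}
$$

Fix $k\ge k_0$ and $t>0$, and put

$$
\Delta_k(t):=\frac{\varphi_k(z+tv)-\varphi_k(z)}t,\qquad s:=\theta_ks_k(z)\in J_{i_k},\qquad u:=\frac{t\varepsilon_kp_k}{\lambda_k}>0 .
$$

Then $\theta_ks_k(z+tv)=s-u$, and (8) gives

$$
R_k\lambda_k(i_k+1)\,u=t\,p_k. \tag{13}
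$$

We have $\varphi_k\ge\varphi_{Q_k}$, with equality at $z$, and $b$ is even. Therefore

$$
\begin{aligned}
t\Delta_k(t)&\ge R_k\lambda_k\,a_k(x)\big(b(s-u)-b(s)\big)+R_k\lambda_k\big(a_k(x+tw)-a_k(x)\big)\,b(s-u)\\
&\ge R_k\lambda_k\,a_k(x)\big(b(s-u)-b(s)\big)-2^{-k}t .
\end{aligned}\tag{14}
$$

The last line uses $0\le b\le4$, the Lipschitz constant $1/\sigma_k$ of $a_k$, and (7).

We now obtain three bounds, writing $\rho_k$ for $\rho_k(z)>0$. First, (11), (13), (14) and Lemma 1(iii) give

$$
\Delta_k(t)\ge-14\sqrt\nu-2^{-k}\qquad\text{for all }t>0. \tag{15}
$$

Second, the open ball of radius $\rho_k$ about $z$ is a connected subset of $U_k$, so it lies in $Z_k$. For $t<\rho_k$ we thus have $s-u\in J_{i_k}$, and the second part of Lemma 1(iii) gives

$$
\Delta_k(t)\ge a_k(x)\,p_k-2^{-k}\qquad\text{for }0<t<\rho_k. \tag{16}
$$

Third, $\Delta_k(t)\ge-\varphi_k(z)/t$, so (9) gives

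$$
\Delta_k(t)\ge-2^{-k}\qquad\text{for }t\ge\rho_{k-1}. \tag{17}
$$

Let $N\ge k_0$ and $0<t<\rho_N$. The sequence $(\rho_k)$ is nonincreasing, so (16) applies for $k_0\le k\le N$. At most one index $k>N$ satisfies $\rho_k\le t<\rho_{k-1}$, and for that index we use (15). For every other $k>N$, (16) or (17) gives $\Delta_k(t)\ge-2^{-k}$. Summing, we find

$$
\sum_{k\ge k_0}\Delta_k(t)\ge\sum_{k=k_0}^Na_k(x)\,p_k-14\sqrt\nu-1 .
$$

The finitely many functions $\varphi_k$ with $k<k_0$ are Lipschitz near $z$. Letting $t\searrow0$ and then $N\to\infty$ proves (12).

**Fourth Step** *End of the proof.* Keep $z$ and $v$ as in the third step. By (11) and (12), we always have $\varphi_d^-(z,v)>-\infty$. If no coordinate of $x$ lies in $M$, then for large $k$ no coordinate lies in $M_k$, and $a_k(x)=1$ by (6). The series in (12) then diverges by (11). Thus

$$
\varphi'(z,v)=+\infty\qquad\text{if no coordinate of }x\text{ lies in }M. \tag{18}
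$$

To prove (a) at $z\in U$, take for $w$ a positive multiple of $(1,\dots,1)$. Then $h$ is nondecreasing in the direction $v$. If no coordinate of $x$ lies in $M$, (18) gives $f'(z,v)=+\infty$. Otherwise $h'(z,v)=+\infty$ by Lemma 2, and again $f'(z,v)=+\infty$ because $\varphi_d^-(z,v)>-\infty$. Together with the second step, this proves (a).

For (b), recall that $U$ has full measure, that $M$ is null, and that the monotone function $h_0$ has a finite derivative almost everywhere. Hence almost every $z=(x,y)$ belongs to $U$, has no coordinate of $x$ in $M$, and is a point of differentiability of $h$. At such a point, (18) gives $f'(z,v)=+\infty$ for every unit vector $v\in E(z)$ whose first nonzero coordinate is positive. Every nonzero vector of $E(z)$ is a positive or negative multiple of such a vector. □

**Corollary 1** *The function $f$ of Theorem 1 has no bounded convexificator at any point of $\mathbb R^n$. At almost every point, each of its convexificators has dimension at least $n-1$.*

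*Proof* Let $K$ be a convexificator at $z$. If $f'(z,v)=\pm\infty$, then (1) shows that $\langle\cdot,v\rangle$ is unbounded on $K$. So (a) gives the first assertion.

Now let $z$ be as in (b), and suppose that $K$ has dimension at most $n-2$. There is a two-dimensional subspace $W$ such that $\langle\cdot,v\rangle$ is constant on $K$ for all $v\in W$. Since $W\cap E(z)\ne\{0\}$, some $v\in W$ has $f'(z,v)=+\infty$, a contradiction. □

By Proposition 1, the number $n-1$ cannot be increased for any continuous function. We can now answer the question of the introduction for each modulus.

**Corollary 2** *Let $n\ge1$ and let $\omega$ be any modulus. The following are equivalent.*

(i) *Every function on $\mathbb R^n$ with modulus $\omega$ has a bounded convexificator at some point.*

(ii) *Every function on $\mathbb R^n$ with modulus $\omega$ has a singleton convexificator at almost every point.*

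(iii) *Either $n=1$ or $\liminf_{t\searrow0}\omega(t)/t<\infty$.*

*Proof* Clearly (ii) implies (i), and (i) implies (iii) by Corollary 1. Assume (iii). For $n=1$, (ii) follows from Proposition 1. Otherwise there are $L>0$ and $t_j\searrow0$ with $\omega(t_j)\le Lt_j$. Let $\psi$ have modulus $\omega$. Cutting the segment $[z,z']$ into pieces of length at most $t_j$ gives

$$
|\psi(z)-\psi(z')|\le L(\|z-z'\|+t_j).
$$

So $\psi$ is Lipschitz, and by Rademacher's theorem $\{\nabla\psi(z)\}$ is a convexificator at almost every $z$. □

The following example shows that the points with a bounded convexificator can form any prescribed closed set.

**Example 1** Let $n\ge2$, let $A\subset\mathbb R^n$ be nonempty and closed, and let $f$ be as in Theorem 1. Put

$$
\psi(z):=d(z,A)^2\,(1+f(z)).
$$

At points of $A$ this continuous function is differentiable with gradient $0$. Outside $A$ the first factor is positive and locally Lipschitz, so $\psi$ inherits property (a). Hence $\psi$ has a bounded convexificator exactly at the points of $A$.

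**Remark 1** Both signs are needed in Theorem 1(a). Let $\psi$ be continuous, and consider a closed ball with centre $z_0$. For large $\mu$, the function $\psi-\mu\|\cdot-z_0\|^2$ attains its maximum over the ball at an interior point $z$. There $\psi_d^+(z,v)\le2\mu\langle z-z_0,v\rangle$ for all $v$. So on a dense set no direction has derivative $+\infty$, and likewise for $-\infty$. At these points no line through $z$ carries an infinite two-sided derivative.

The same argument shows that each of the two inequalities in (1), taken alone, is satisfied by a singleton on a dense set.

**Remark 2** Corollary 1 depends on taking limits along rays. Let $\psi_H^-$ and $\psi_H^+$ be the Hadamard derivatives, in which the direction is also allowed to vary. It follows from [12, Theorem 5.3] that, for every $\psi:\mathbb R^n\to\mathbb R$ and almost every $z$, some vector $p$ satisfies $\psi_H^-(z,v)\le\langle p,v\rangle\le\psi_H^+(z,v)$ for all $v$. With these derivatives in Definition 1, singleton convexificators would exist almost everywhere.

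## 4 Special cases

We return to the objects of [3], with a parameter $x\in\mathbb R^{n_1}$. Consider first the lower level problem

$$
(P_x'):\quad\begin{cases}\underset{y\in\mathbb R}{\text{Minimize}}\ y\\ \text{subject to: }G(x,y)\le0,\end{cases}
$$

with a single real-valued constraint.

**Corollary 3** *Let $n_1\ge2$ and let $\omega$ satisfy (2). There is $G\in C^\infty(\mathbb R^{n_1}\times\mathbb R)$ with the following properties.*

(i) *For every $x$, the feasible set of $(P_x')$ is a closed half-line containing points where $G<0$, and $(P_x')$ has a unique solution.*

(ii) *The optimal value function $V$ has modulus $\omega$.*

(iii) *Neither $V$ nor the function $(x,y)\mapsto y-V(x)$ has a bounded convexificator at any point.*

*Proof* Let $f$ be the function of Theorem 1 on $\mathbb R^{n_1}$. Every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function. Choose such functions $G_1$ and $G_2$ for the sets $\{y\ge f(x)\}$ and $\{y\le f(x)\}$ respectively, and put $G:=G_1-G_2$. Then $G(x,y)$ has the sign of $f(x)-y$. This gives (i) and $V=f$, hence (ii). For (iii), use Corollary 1 for $V$. For $y-V(x)$, use the direction $(v,0)$ with $v$ from Theorem 1(a). □

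The Mangasarian–Fromovitz condition fails here at every lower level solution. Indeed, it would mean that $\partial G/\partial y\ne0$ there, and $V$ would be locally smooth by the implicit function theorem.

Formula (1) of [3] estimates a convexificator of $V$ by convexificators of the lower level objective with respect to $x$. In $(P_x')$ the latter can be taken to be $\{0\}$. Corollary 3 shows that, without a qualification condition, no estimate by bounded sets need hold for even one value of the parameter. If $n_1=1$ and $V$ is finite and continuous, Proposition 1 rules this out.

The same phenomenon occurs for the support function $C_H(y^*,x):=\sup_{y\in H(x)}\langle y^*,y\rangle$ of a set-valued mapping $H$.

**Corollary 4** *Let $n_1\ge2$ and $q\ge1$, and let $\omega$ satisfy (2). There is a mapping $H:\mathbb R^{n_1}\rightrightarrows\mathbb R^q$, whose values are closed balls and which has modulus $\omega$ in the Hausdorff metric, such that $C_H(y^*,\cdot)$ has no bounded convexificator at any point, for any $y^*\ne0$.*

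*Proof* Let $H(x)$ be the closed ball with centre $0$ and radius $1+f(x)$, where $f$ is given by Theorem 1. The Hausdorff distance between $H(x)$ and $H(x')$ is $|f(x)-f(x')|$, and $C_H(y^*,x)=\|y^*\|(1+f(x))$. Now apply Corollary 1. □

## 5 Conclusion

A continuous function of one variable has singleton convexificators almost everywhere. In two or more variables, no modulus of continuity weaker than the Lipschitz condition guarantees a bounded convexificator at even one point. This remains so for value functions of smooth lower level problems without a constraint qualification, and for support functions of ball-valued mappings.

The smallest dimension of a convexificator that can be guaranteed almost everywhere is exactly $n-1$. For $n=2$, our function needs this dimension at every point. For $n\ge3$ we have proved this only almost everywhere, and we do not know whether every continuous function on $\mathbb R^n$ has a convexificator of dimension at most $n-2$ at some point.
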